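# Learning Polytopes with $n$ Facets in Fixed Dimension $r$ in Time $n^{\tilde O(\sqrt r)}$ at Polynomial Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed $r$, unions and intersections of $n$ half-spaces in Euclidean space $E^r$ are known to be learnable under every distribution in time $n^{O(r)}$. We show that for examples with $b$-bit coordinates, time $n^{O(\sqrt r\log^{3/2}r)}2^{\eta b}$ suffices at constant accuracy, for every fixed $\eta>0$. Thus for $b=O(\log n)$ the exponent drops to $r^{1/2+o(1)}$. The algorithm can be run with statistical queries, and in that model an exponent of order $\sqrt r$ is necessary. The proof rests on a theorem about large, nearly zero submatrices of nonnegative matrices of low rank. Constant factors depend on $r$ and $\eta$, and the case of unrestricted real inputs remains open.

## 1. Introduction

Blumer, Ehrenfeucht, Haussler and Warmuth [BEHW86] showed that the Vapnik-Chervonenkis dimension governs the number of examples needed to learn a geometric concept in Valiant's model [V84]. They also gave a polynomial time method for learning $n$-fold unions and intersections from a fixed class. It lists every subset that the class cuts from the sample and covers the positive examples greedily.

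For half-spaces in $E^r$, this learns convex polytopes with $n$ facets in time $n^{O(r)}$, although for fixed $r$ the number of examples is nearly linear in $n$. Later algorithms for more general geometric concepts have exponents of at least the same order [BGMST98]. We ask whether the exponent must grow in proportion to the dimension of the base class.

Our main result is that for half-spaces at polynomial precision it need not. If the examples are separated with margin $\rho$, then $n$ half-spaces can be learned in time
$$n^{O(\sqrt r\,\log^{3/2}r)}\,\rho^{-\eta}$$
for any fixed $r$ and $\eta>0$, with nearly linear dependence on the inverse error. Points with $b$-bit coordinates always have margin $2^{-O(rb)}$. Hence for $b\le a\log n$ the exponent of $n$ is $r^{1/2+o(1)}$, however large the constant $a$ may be. Nothing else is assumed about the distribution or the half-spaces.

For statistical query algorithms [K98] this exponent is optimal up to the logarithmic factor. In the same model, unions of slabs need an exponent of order $r$, although slabs too have Vapnik-Chervonenkis dimension $O(r)$.

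Polytopes with a margin are studied in [KS08], [GKKN18] and [PV26]. The closest result is that of Patel and Vempala [PV26], whose running time is $\mathrm{poly}(n,1/\rho)\exp O(\sqrt{r\log(1/\rho)\log n})$. Unlike ours, their bound is useful when $r$ grows. At margin $n^{-a}$, however, its exponent is at least of order $\sqrt{ar}$. It therefore gives no improvement on $n^{O(r)}$ for arbitrary half-spaces over a grid of side $n$.

Our algorithm comes from a theorem on matrices. Suppose a matrix of rank $d$ has a fraction $p$ of zero entries. Cuttings give an all-zero submatrix containing a fraction of order $p^{O(d)}$ of the entries [AS07], and the known bounds for points and half-spaces also have exponents linear in $d$ [CH23]. We show that if the entries are nonnegative $b$-bit integers, the fraction can be raised to
$$p^{O(\sqrt d\,\log^{3/2}d)}\,2^{-O_d(\sqrt b)}.$$
Square-root bounds were previously found for Boolean matrices [L16] and for nonnegative integer matrices with small average entry [HMST24].

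The proof looks at the columns on which a typical row vanishes. If they nearly lie in a subspace of high codimension, a few sampled rows locate a denser submatrix. If they do not, nonnegativity reduces the problem to one of low dimension, one scale at a time. The first case recalls the disjointness protocol of Babai, Frankl and Simon [BFS86]. The second is a quantitative relative of the theorem of Anderson and Klee [AK52] that the high-dimensional faces of a convex body form a low-dimensional family. Our potential function comes from the entropy description of hypercontractivity [AG76], [N14]. The published results used in the proofs are stated in the Appendix.

**Notation.** $H$, $I$ and $D$ denote entropy, mutual information and relative entropy, all with natural logarithms. $\mathbf E$ denotes expectation, and $Q_0=[-1,1]^r$. Constants in $O(\cdot)$ may depend on the dimension and on $\eta$, except in expressions $O(\sqrt r\log^{3/2}r)$ and $O(\sqrt d\log^{3/2}d)$, where they are absolute. Arithmetic operations have unit cost.

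## 2. Learnability

**Definition.** $C_n$ is the class of unions of $n$ half-spaces in $E^r$. Intersections are handled by exchanging the labels.

A labeled subset of $Q_0$ has *margin* $\rho\in(0,1]$ if there are affine functions $y_1,\dots,y_n$, with $|y_i|\le1$ on $Q_0$, such that each positive point has $y_i\le 0$ for some $i$ and each negative point has $y_i\ge\rho$ for all $i$. A distribution of examples has margin $\rho$ if it is concentrated on such a set. It has *precision* $b\geq1$ if it is concentrated on the grid $2^{-b}\mathbb Z^r\cap Q_0$.

For any target in $C_n$, precision $b$ implies margin $2^{-O(b)}$. Indeed, for each half-space, require an affine function to be at most $0$ on the grid points inside and at least $1$ on those outside. This system is feasible, and by Cramer's rule it has a solution with coefficients of size $2^{O(b)}$.

A *statistical query* of tolerance $\tau$ returns the mean of a given $[-1,1]$-valued function of a labeled example, to within $\tau$.

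**Example.** The following construction shows where the square root comes from. It combines the quadratic lifting of [KS09] with a discrete version of the parallel slabs of [Ti24], and its analysis follows [BFJKMR94].

Let $q\ge2$ be a power of two and let $x$ be uniform on $\{0,\dots,q-1\}^j$. For each $a$ in this set with $a_1=1$, put $f_a(x)=1$ if $\langle a,x\rangle \bmod q<q/2$, and $f_a(x)=-1$ otherwise. The positive set is a union of $jq$ slabs $s\le\langle a,x\rangle\le s'$. Each slab can be written
$$(\langle a,x\rangle-s)(\langle a,x\rangle-s')\le0,$$
which is a half-space in the $j(j+3)/2$ monomials of degrees one and two.

**Theorem 1.** Suppose an algorithm learns $C_n$ at precision $\lceil2\log_2n\rceil$, with error at most $1/4$ and success probability at least $1/2$, using $T$ statistical queries of tolerance $\tau$. Then $T/\tau^2=\Omega(n^{\sqrt{2r}-4})$. For unions of $n$ slabs the bound is $\Omega(n^{r-1})$.

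*Proof.* The function $f_a$ is a combination of the characters indexed by $sa \bmod q$ with $s$ odd. These index sets are disjoint for different $a$, so the $q^{j-1}$ functions $f_a$ are orthonormal.

Answer each query as if the label were a fair coin. By Bessel's inequality, each answer is valid for all but $\tau^{-2}$ targets, and the final hypothesis has error at most $1/4$ for at most four targets. Hence $T/\tau^2+4\ge q^{j-1}/2$. Take $j$ largest with $j(j+3)/2\le r$, or $j=r$ for slabs, and take $q$ largest with $jq\le n$. ∎

Our main theorem nearly meets this bound.

**Theorem 2.** There is $k_r=O(\sqrt r\log^{3/2}r)$ such that the following hold for every fixed $r\ge2$ and $\eta>0$. Given $n$ and $\rho$, the class $C_n$ can be learned to error $\varepsilon$ under every distribution of margin $\rho$:

(a) with confidence $1-\delta$, by a union of half-spaces, in expected time
$$O\big(n^{k_r}\rho^{-\eta}\,\varepsilon^{-1}\log^{O(1)}(2/\varepsilon\delta)\big);$$

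(b) from statistical queries, with expected number of queries and inverse tolerance both $O(n^{k_r}\rho^{-\eta}\varepsilon^{-2})$.

For distributions of precision $b$, the same statements hold with $2^{\eta b}$ in place of $\rho^{-\eta}$.

The algorithm appears in Section 3. The rest of this section proves the geometric fact on which it depends. A *block* is a nonempty product set $S\times T$.

**Theorem 3.** For every $d\ge2$ there are an integer $k=O(\sqrt d\log^{3/2}d)$, $k\ge2$, and a constant $C$ with the following property. Let $0<\theta\le1/3$, $L=\ln(1/\theta)$ and $K=\exp(C\sqrt L)$. Let $X,Y$ be finite families of vectors in the unit ball of $E^d$ such that
$$\langle x,y\rangle\ge-\theta\qquad\text{for all }x\in X,\ y\in Y.$$
Let $\mu,\nu$ be strictly positive distributions on $X,Y$, and let $\pi$ be a distribution on the pairs with $\langle x,y\rangle\le\theta$. Then there is a block $S\times T$ on which $\langle x,y\rangle\le K\theta$ and for which
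$$\pi(S\times T)\ \ge\ K^{-1}\big(\mu(S)\nu(T)\big)^{1-1/k}.$$

We prove this through five lemmas. Put $J=\lceil\log_2(d^2\ln(3d^2))\rceil$, and let $h$ be the least positive integer with
$$12+2dJ^2(\ln d)/h\le h/4 .$$
Then $h=O(\sqrt d\log^{3/2}d)$. Set $\ell=6h+1$ and $k=2\ell$.

**Definition.** For a distribution $\lambda$ supported within the support of $\pi$, let
$$F(\lambda)=(\ell-1)\big[D(\lambda_X\|\mu)+D(\lambda_Y\|\nu)\big]-\ell\,D(\lambda\|\pi).$$
Its *deficiency* is $\operatorname{def}(\lambda)=\max F-F(\lambda)$. Note that $\max F\ge F(\pi)\ge0$.

Let $(x,y)\sim\lambda$, let $z$ be any further finite-valued random variable, and let $\lambda_z$ be the law of $(x,y)$ given $z$. The chain rule gives
$$\mathbf E_zF(\lambda_z)=F(\lambda)+(\ell-1)\big[I(z;x)+I(z;y)\big]-\ell\,I(z;x,y).\tag{1}$$
Thus conditioning on $z$ raises the mean deficiency by at most $\ell H(z)$. If $z$ is a function of $x$, the change is exactly $H(z)-(\ell-1)I(z;y)$.

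Our aim is a distribution of deficiency $O(\sqrt L)$ supported in a block of small inner products. To choose a starting point, put
$$\Sigma_x=\theta^2\mathrm{Id}+\mathbf E[yy^{\mathsf T}\mid x],\qquad \Lambda(\lambda)=\mathbf E\ln\det\Sigma_x .$$
The values of $\Lambda$ lie in an interval of length $3dL$. Since $\ln\det$ is concave, $\mathbf E_z\Lambda(\lambda_z)\le\Lambda(\lambda)$.

Let $\lambda^*$ maximize the continuous function $F-\Lambda/\sqrt L$. Then $\operatorname{def}(\lambda^*)\le3d\sqrt L$. By (1) and maximality, every $z$ satisfies
$$(\ell-1)\big[I(z;x)+I(z;y)\big]+\frac{\Lambda(\lambda^*)-\mathbf E_z\Lambda(\lambda^*_z)}{\sqrt L}\ \le\ \ell\,I(z;x,y).\tag{2}$$

We also add a little noise to $y$. Put $c=(2d^3)^{-d}$ and $g=\lceil4/c\rceil$. Let $\xi$ be uniform on a cubical grid of $g^d$ points in the unit ball, with spacing $1/(g\sqrt d)$. Place the grid so that $\tilde y=y+\theta\xi$ is never zero. We regard $\tilde y$ as recording both $y$ and $\xi$. Always $|\tilde y|\le2$ and $\langle x,\tilde y\rangle\ge-2\theta$, and on the support of $\pi$ we have $\langle x,\tilde y\rangle\le2\theta$.

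Extend $F$ to laws of $(x,\tilde y)$ by multiplying $\pi$ and $\nu$ by the uniform distribution on the grid. Identity (1) still holds. The mean divergence of $\xi$ from uniform is at least as large given $(x,y)$ as given $y$. Hence forgetting $\xi$ cannot decrease $F$, and deficiencies remain nonnegative. Adding an independent uniform $\xi$ leaves $F$ unchanged.

In the next two lemmas $(x,y)\sim\lambda^*$, the noise is independent, and $\|w\|_x^2=w^{\mathsf T}\Sigma_xw$.

**Lemma 4.** (a) If $z$ is independent of $x$ given $y$, then $I(z;x)\le I(z;y)/6h$.

(b) There is $\omega=\exp(-O(\sqrt L))$ such that, for every $x$ in the support and every $w\ne0$,
$$\Pr\big[\,|\langle w,\tilde y\rangle|\le\omega\|w\|_x\ \big|\ x\big]\le c/4,\qquad \mathbf E\big[\langle w,\tilde y\rangle^2\mid x\big]\le2\|w\|_x^2 .$$

*Proof.* Part (a) follows from (2), since $I(z;x,y)=I(z;y)$. The second inequality in (b) follows from $(s+t)^2\le2s^2+2t^2$.

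For the first, fix $x=x_0$ and drop the subscript. Put
$$\omega_0=\exp\big(-4(2d+\ell\sqrt L)/c\big),\qquad \omega=\omega_0/4gd.$$

Suppose first that $\theta|w|>\omega_0\|w\|/2$. Fix $y$ and all coordinates of $\xi$ except one in which $|w_i|\ge|w|/\sqrt d$. The $g$ possible values of $\langle w,\tilde y\rangle$ are spaced at least $\theta|w|/gd>2\omega\|w\|$ apart. So the probability is at most $1/g$.

Otherwise the event in question implies the event $\Omega=\{|\langle w,y\rangle|\le\omega_0\|w\|\}$. Let $q=\Pr[\Omega\mid x_0]$. Let $z$ be the indicator of $\Omega$ when $x=x_0$, and an independent coin of bias $q$ otherwise. Then $I(z;x,y)\le\Pr[x_0]\ln2$. Write $\Sigma=q\Sigma_1+(1-q)\Sigma_0$ according to the value of $z$. Inequality (2) gives
$$-q\ln\frac{\det\Sigma_1}{\det\Sigma}-(1-q)\ln\frac{\det\Sigma_0}{\det\Sigma}\le\ell\sqrt L .$$
Now $\Sigma_0\preceq\Sigma/(1-q)$, $\Sigma_1\preceq\Sigma/q$, and $w^{\mathsf T}\Sigma_1w\le2\omega_0^2\,w^{\mathsf T}\Sigma w$. The left side is therefore at least $q\ln(1/2\omega_0^2)-2d$. By the choice of $\omega_0$, this forces $q<c/4$. ∎

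By Lemma 4(b), each proper subspace contains $\tilde y$ with probability less than $1/d$. So (A2) supplies an invertible map $\Gamma$ such that the unit vector $u=\Gamma\tilde y/|\Gamma\tilde y|$ has $\mathbf E\,uu^{\mathsf T}=\mathrm{Id}/d$.

Let $P_x$ be the orthogonal projection onto the eigenspaces of $\mathbf E[uu^{\mathsf T}\mid x]$ with eigenvalue less than $d^{-3}$. These are the directions in which the neighbors of $x$ are thin.

**Lemma 5.** $\mathbf E\operatorname{rank}P_x\le h/4$.

*Proof.* For unit vectors $v$, let $a(x,v)=v^{\mathsf T}P_xv\in[0,1]$. The mean of $a(x,u)$ is at most $d^{-2}$ under the joint law. Under the product of the marginals it equals $\mathbf E\operatorname{rank}P_x/d$. We shall make $u$ nearly independent of $x$ while increasing the joint mean only slightly.

Round $u$ to a point $u_0$ of a $d^{-2}$-net of the sphere having at most $(3d^2)^d$ points. This changes $a$ by at most $2d^{-2}$. Put $t=3h$, and obtain $u_{j+1}$ from $u_j$ as follows, using fresh randomness.

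1. Draw $x_1,\dots,x_t$ independently from the law of $x$ given $u_j$.
2. Choose $i$ uniformly in $\{1,\dots,t\}$, and let $z=(x_1,\dots,x_{i-1})$.
3. Draw $u_{j+1}$ from the law of $u_j$ given $z$.

All the $u_j$ have the same marginal law, and $x,y,u_j,z,u_{j+1}$ is a Markov chain. Write $I_j=I(x;u_j)$ and $a_j=\mathbf E\,a(x,u_j)$. Lemma 4(a), data processing, and the conditional independence of the $x_i$ give
$$I_{j+1}\le I(x;z)\le\frac{I(y;z)}{6h}\le\frac{I(u_j;z)}{6h}\le\frac{tI_j}{6h}=\frac{I_j}2 .$$
Since $I_0\le d\ln(3d^2)$, we get $I_J\le1/d$.

To control $a_j$, put $\bar P_i=\mathbf E[P_{x_i}\mid x_1,\dots,x_{i-1}]$. Given $z$, the variables $x$ and $u_{j+1}$ are independent, with the conditional laws of $x_i$ and $u_j$ respectively. Therefore
$$a_{j+1}=\frac1t\sum_i\mathbf E\,u_j^{\mathsf T}\bar P_iu_j,\qquad a_j=\frac1t\sum_i\mathbf E\,u_j^{\mathsf T}P_{x_i}u_j .$$

Let $s=1/J$ and $Z_i=\sum_{l\le i}\big[(1-e^{-s})\bar P_l-sP_{x_l}\big]$. Since $P_{x_i}$ is a projection,
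$$\ln\mathbf E[e^{-sP_{x_i}}\mid x_1,\dots,x_{i-1}]=\ln\big(\mathrm{Id}-(1-e^{-s})\bar P_i\big)\preceq-(1-e^{-s})\bar P_i .$$
By (A3), $\operatorname{tr}e^{Z_i}$ is a supermartingale starting at $d$. Jensen's inequality then bounds the expected largest eigenvalue of $Z_t$ by $\ln d$. Evaluating $Z_t$ at $u_j$ gives
$$(1-e^{-s})a_{j+1}\le sa_j+(\ln d)/t .$$
As $1-e^{-s}\ge s/(1+s)$, we have $a_{j+1}\le(1+1/J)(a_j+J\ln d/t)$. With $a_0\le3d^{-2}$ this yields
$$a_J\le9d^{-2}+3J^2(\ln d)/t .$$

Finally, let $\mathbf E'$ denote expectation with $x$ and $u_J$ independent. The variational inequality for relative entropy, with $e^{-a}\le1-a/2$ on $[0,1]$, gives
$$-a_J\le I_J+\ln\mathbf E'e^{-a}\le I_J-\tfrac12\mathbf E'a .$$
Consequently
$$\mathbf E\operatorname{rank}P_x\le d\,(2d^{-2}+2I_J+2a_J)\le12+2dJ^2(\ln d)/h\le h/4 .\qquad∎$$

In Lemmas 6 and 7 we assume $h<d$. The next step gives each $x$ several neighbors whose positions are nearly fixed, apart from $h$ coordinates.

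**Lemma 6.** There are $N=O(1)$, $\alpha=\exp(-O(\sqrt L))$, a linear map $\Pi$ onto $E^{d-h}$, and a joint law of $(x,\tilde y_1,\dots,\tilde y_N)$ with the following properties. Here $Y_i$ is the support of $\tilde y_i$ and $\zeta=\alpha e^{-\sqrt L}/4$.

(i) The average deficiency of the $N$ pairs $(x,\tilde y_i)$ is $O(\sqrt L)$.

(ii) Each set $\Pi Y_i$ has diameter at most $\zeta$ and lies within $O(1)$ of the origin.

(iii) If $b_i\in Y_i$ is chosen for at least half of the indices $i$, then the convex hull of the points $\pm\Pi b_i$ contains the ball of radius $\alpha$ about the origin.

*Proof.* By Lemma 5, $\operatorname{rank}P_x\le h$ with probability at least $3/4$. Fix such an $x$. The principal minors of order $d-h$ of $\mathbf E[uu^{\mathsf T}\mid x]$ sum to at least $d^{-3d}$, so one of them is at least $c$. The corresponding submatrix has all its eigenvalues in $[c,1]$.

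Let $\Pi_x$ be $\Gamma$ followed by projection to these $d-h$ coordinates, scaled by a power of two so that
$$1/2<\max_{|v|=1}\|\Pi_x^{\mathsf T}v\|_x\le1 .$$
Since $\theta^2\mathrm{Id}\preceq\Sigma_x\preceq2\,\mathrm{Id}$, only $O(L)$ different maps $\Pi_x$ occur.

Condition on $x$ and let $v$ be a unit vector. The ratio $\langle v,\Pi_x\tilde y\rangle^2/|\Pi_x\tilde y|^2$, taken as $0$ if undefined, lies in $[0,1]$ and has mean at least $c$. So it is at least $c/2$ with probability at least $c/2$. By Lemma 4(b), $|\Pi_x\tilde y|\ge\omega/2$ except with probability $c/4$. Hence
$$2\|\Pi_x^{\mathsf T}v\|_x^2\ge(c/4)(c/2)(\omega/2)^2 .$$
Put $\alpha=c\omega^2/16$. A second application of Lemma 4(b) gives
$$\Pr\big[\,|\langle v,\Pi_x\tilde y\rangle|\le2\alpha\mid x\big]\le1/10,\qquad\mathbf E\big[|\Pi_x\tilde y|^2\mid x\big]\le2d .$$

Now draw $\tilde y_1,\dots,\tilde y_N$ independently given $x$. Call the outcome *good* if:

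- $\operatorname{rank}P_x\le h$;
- every slab $|\langle v,\cdot\rangle|\le2\alpha$, with $|v|=1$, contains fewer than $N/2$ of the points $\Pi_x\tilde y_i$;
- all these points have length at most $\sqrt{20dN}$.

By (A4) and Markov's inequality, a suitable $N=O(1)$ makes the outcome good with probability at least $(3/4)(4/5)>1/2$.

Divide $E^{d-h}$ into cubes of diameter $\zeta$. For good outcomes, let $z$ record $\Pi_x$ and the cubes containing the $\Pi_x\tilde y_i$. Give $z$ one further value for all other outcomes. Then $H(z)=O(\sqrt L)$. By (1), the average deficiency given $z$ has mean $O(\sqrt L)$. Deficiencies are nonnegative, so some good value of $z$ satisfies (i). Condition on that value.

Property (ii) is immediate. For (iii), every unit vector $v$ has a chosen index $i$ with $|\langle v,\Pi b_i\rangle|>2\alpha-\zeta\ge\alpha$. This also shows that $\Pi$ is onto. ∎

**Definition.** A set $A\subseteq X$ is *$\Delta$-flat* if for every $v\in E^d$ there is $w\in\ker\Pi$ such that
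$$|\langle x,v-w\rangle|\le\Delta\,|\Pi v|\qquad\text{for all }x\in A .$$

On a flat set, inner products are nearly those of the $h$-dimensional space $\ker\Pi$. The next lemma is the only place where the lower bound on inner products is used.

**Lemma 7.** Under the law of Lemma 6, there is a $\theta\exp(O(\sqrt L))$-flat set $A$ such that the average deficiency given $x\in A$ is $O(\sqrt L)$.

*Proof.* We begin with a test for flatness.

($*$) If $b_i\in Y_i$ and $|\langle x,b_i\rangle|\le\beta$ on $A$ for at least half of the indices $i$, then $A$ is $(\beta/\alpha)$-flat.

Indeed, by (iii) we can write $\Pi v=\sum c_i\Pi b_i$ with $\sum|c_i|\le|\Pi v|/\alpha$, and take $w=v-\sum c_ib_i$.

Put $\Delta_j=(2/\alpha)e^{-j\sqrt L}$. By ($*$), $X$ is $\Delta_0$-flat. Let $j^*$ be least with $\zeta\Delta_{j^*}<\theta$. Then $j^*\le\sqrt L$ and $\Delta_{j^*}\le\theta\exp(O(\sqrt L))$.

Write $\operatorname{def}(A)$ for the average deficiency given $x\in A$. Let $R$ be a large constant and put $\kappa=3h\ln R$. Among all pairs $(A,j)$ with $j\le j^*$ and $A$ a $\Delta_j$-flat set of positive probability, choose one minimizing
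$$\operatorname{def}(A)-\kappa j .$$
It suffices to show $j=j^*$, since then $\operatorname{def}(A)\le\operatorname{def}(X)+\kappa j^*$. Suppose instead that $j<j^*$. Put $\Delta=\Delta_j$, so that $\theta\le\zeta\Delta$, and condition everything on $x\in A$.

For each $i$, fix $b_i\in Y_i$. By flatness and (ii), each $y\in Y_i$ has a vector $w_y\in\ker\Pi$, depending also on $i$, with
$$|\langle x,y\rangle-\langle x,b_i\rangle-\langle x,w_y\rangle|\le\zeta\Delta\qquad(x\in A).\tag{3}$$

Apply (A1) in $\ker\Pi$ to the functions $\langle\cdot,w_y-w_{y'}\rangle$, where $i$ is uniform and $y,y'$ are independent copies of $\tilde y_i$. We obtain $O(R^{2h})$ cells, each crossed with probability at most $1/8R^2$ for every fixed $i$.

We claim that for each cell and each $i$ there is $y_i^*\in Y_i$ such that
$$\Pr_{y\sim\tilde y_i}\big[\langle s,w_y\rangle<\langle s,w_{y_i^*}\rangle\text{ for some }s\text{ in the cell}\big]\le1/R .\tag{4}$$
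Fix a point $s_0$ of the cell. The set of $y'$ with $\Pr_y[\langle s_0,w_y\rangle<\langle s_0,w_{y'}\rangle]\le1/2R$ has probability at least $1/2R$. By Markov's inequality, the set of $y'$ whose crossing probability against a random $y$ exceeds $1/2R$ has probability at most $1/4R$. Any member of the first set outside the second satisfies (4).

Assign each $x\in A$ to the cell containing its orthogonal projection on $\ker\Pi$. Say that $i$ is *served* at $x$ if $\langle x,y_i^*\rangle\le4\zeta\Delta$. Let $z$ record the cell and the set of served indices. For $R$ large enough, $H(z)\le\kappa-1$. Consider the part of $A$ with a given value of $z$.

If $i$ is served, then $|\langle x,y_i^*\rangle|\le4\zeta\Delta$ on this part, because all inner products are at least $-2\theta$. So if at least half the indices are served, ($*$) shows that the part is $\Delta_{j+1}$-flat.

If $i$ is not served, then
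$$\langle x,\tilde y_i\rangle\le2\theta<\langle x,y_i^*\rangle-2\zeta\Delta .$$
By (3), $\tilde y_i$ belongs to the exceptional set in (4). Its law given $z$ therefore has divergence at least $\ln R$ from its unconditional law. It follows that
$$I(z;\tilde y_i)\ge\Pr[i\text{ is not served}]\,\ln R .$$

Let $p$ be the probability that fewer than half the indices are served. Give those parts level $j$ and the others level $j+1$. By (1), the mean change in our objective is at most
$$H(z)-(\ell-1)\frac p2\ln R-\kappa(1-p)\le(\kappa-1)-\kappa p-\kappa(1-p)=-1 .$$
This contradicts minimality. ∎

It remains to treat inner products in $h$ dimensions, for which ordinary cuttings suffice.

**Lemma 8.** Let $\lambda$ be a law of $(x,\tilde y)$. Suppose vectors $w_{\tilde y}$ in a subspace of dimension at most $h$ satisfy $\langle x,w_{\tilde y}\rangle<\tau$ on the support of $\lambda$. Then some conditioning of $\lambda$ has deficiency at most $\operatorname{def}(\lambda)+O(1)$ and satisfies this inequality on the whole product of its marginal supports.

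*Proof.* Replace $\lambda$ by a law of least deficiency among its conditionings on subsets of its support. Apply (A1) to the functions $\langle\cdot,w_{\tilde y}\rangle-\tau$, obtaining $O(R^h)$ cells, each crossed with probability at most $1/R$.

Let $z_1$ be the cell containing the projection of $x$. Let $z$ record $z_1$ and whether the function of $\tilde y$ crosses that cell. Write $p$ for the probability that it does. Then
$$I(z;x)\ge H(z_1),\qquad I(z;\tilde y)\ge p\ln R,\qquad H(z)\le H(z_1)+\ln2 .$$
By (1), the mean increase in deficiency is at most
$$h\ln R+O(1)-6hp\ln R ,$$
where the $O(1)$ term does not depend on $R$. No value of $z$ decreases the deficiency. Thus $p\le1/2$ for a large enough constant $R$, and some uncrossed value of $z$ increases it by only $O(1)$.

Given that value, each remaining function is negative somewhere on the cell and does not cross it. It is therefore negative throughout the cell. ∎

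*Proof of Theorem 3.* Suppose $h<d$. Take the set $A$ of Lemma 7 and an index $i$ of at most average deficiency. By flatness and (ii), each $\tilde y\in Y_i$ has a vector $w_{\tilde y}\in\ker\Pi$ with
$$|\langle x,\tilde y-w_{\tilde y}\rangle|\le\theta\exp(O(\sqrt L))\qquad(x\in A).$$
Apply Lemma 8 with $\tau=\theta\exp(O(\sqrt L))$. If $h\ge d$, apply it directly to $\lambda^*$ with independent noise, taking $w_{\tilde y}=\tilde y$ and $\tau=3\theta$.

Now forget the noise. In either case we obtain a law $\lambda$ with $F(\lambda)\ge-O(\sqrt L)$ such that $\langle x,y\rangle\le\theta\exp(O(\sqrt L))$ on the product of its marginal supports.

To pass from this law to a block, put $\phi=(\lambda_X/\mu)^{1-1/\ell}$ and $\psi=(\lambda_Y/\nu)^{1-1/\ell}$. Jensen's inequality under $\lambda$ gives
$$\mathbf E_\pi\,\phi(x)\psi(y)\ge\exp(F(\lambda)/\ell).$$
By Markov's inequality, $\mu(\phi>s)\le\min(1,s^{-\ell/(\ell-1)})$. Since $k=2\ell$,
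$$\int_0^\infty\mu(\phi>s)^{1-1/k}\,ds\le2\ell-1<k,$$
and the same holds for $\psi$ and $\nu$. Also
$$\mathbf E_\pi\,\phi\psi=\int_0^\infty\!\!\int_0^\infty\pi(\{\phi>s\}\times\{\psi>t\})\,ds\,dt .$$
So some block $S\times T$ of level sets has
$$\pi(S\times T)\ge k^{-2}e^{F(\lambda)/\ell}\big(\mu(S)\nu(T)\big)^{1-1/k}.\qquad∎$$

**Corollary 9.** Let a matrix of rank at most $d$ have entries in $\{0,\dots,2^b\}$, $b\ge1$, and let a fraction $p>0$ of them be zero. Then some all-zero submatrix contains a fraction at least $p^k2^{-O(\sqrt b)}$ of the entries.

*Proof.* Express the rows in a basis of rows of maximum volume, so that all coefficients lie in $[-1,1]$. This writes the matrix, divided by $d2^b$, as inner products of vectors in the unit ball. Choose $\theta=2^{-O(b)}$ with $K\theta<1/(d2^b)$.

Apply Theorem 3 with $\mu,\nu$ uniform and $\pi$ uniform on the zeros. The resulting block is all zero, and $\pi(S\times T)=\mu(S)\nu(T)/p$. Hence $\mu(S)\nu(T)\ge(p/K)^k$. ∎

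## 3. Occam's Razor

The proof of Theorem 3 does not say how to find a block quickly. We therefore use the theorem only at one fixed scale, where the search has constant size, and then magnify and repeat. The loss per step is $\exp(O(\sqrt L))$ and the magnification is $\exp(\Omega(L))$. The total loss is thus an arbitrarily small power of the margin.

Fix $r$ and $\eta$, put $d=r+1$, and take $k$ from Theorem 3. Let $G$ be a sufficiently large integer depending on $r$ and $\eta$. Put $W=G^{2r}$ and $\sigma=G^{-1/2}$, and let $K$ correspond to $\theta=2/G$. Partition $Q_0$ into $G^r$ equal cubical cells.

**Definition.** A *profile* $w$ assigns nonnegative integers $w_c$ to the cells, with sum between $1$ and $W$. A cell is *heavy* if $w_c>0$ and *light* otherwise. A *challenge* for $w$ is a pair $(f,u)$ such that:

- $f$ is an affine function whose coefficients are multiples of $1/dG$, with absolute sum at most $1$;
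- $u$ assigns nonnegative integers to the heavy cells, with sum in $[W/4,W]$;
- $f\ge-2/G$ at the center of every heavy cell, and $f\le2/G$ at the centers of cells with $u_c>0$.

An *answer* is a nonempty set $S$ of heavy cells. Its *payoff* is
$$(u(S)/W)^k\big/(w(S)/W)^{k-1}$$
if $f\le G^{-2/3}$ at all centers in $S$, and zero otherwise.

**Lemma 10.** For each profile there is a distribution on answers whose expected payoff against every challenge is at least $(4K)^{-k}$.

*Proof.* By the minimax theorem it suffices to answer an arbitrary distribution $\nu$ on challenges. Represent each heavy cell by the vector $(1,\text{center})/\sqrt d$, and each challenge in the support of $\nu$ by the coefficient vector of $f$. Let $\mu$ be proportional to $w$. Let $\pi$ choose a challenge from $\nu$ and then a cell from the distribution $\bar u$ proportional to $u$.

Theorem 3 gives a block $S\times T$ on which $f\le2\sqrt d\,K/G\le G^{-2/3}$. By Hölder's inequality,
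$$\sum_{(f,u)\in T}\nu(f,u)\,\bar u(S)^k\ge\frac{\pi(S\times T)^k}{\nu(T)^{k-1}}\ge K^{-k}\mu(S)^{k-1}.$$
Finally, $u(S)/W\ge\bar u(S)/4$ and $w(S)/W\le\mu(S)$. ∎

There are finitely many profiles, so these distributions can be stored in a table of constant size.

For each answer $S$ we also store a parallelepiped $Q(S)$. Choose a simplex $p_0,\dots,p_r$ of largest volume with vertices among the corners of the cells of $S$, and put
$$Q(S)=\Big\{p_0+\sum t_i(p_i-p_0):|t_i|\le1\Big\}.$$
By maximality, $Q(S)$ contains all cells of $S$. An affine function bounded in absolute value by $1$ on those cells is bounded by $2r+1$ on $Q(S)$.

Given a distribution $\mu$ on $Q_0$, the following *search* outputs a list of candidate regions. It maintains a parallelepiped $Q$ and a region $A\subseteq Q$, both initially $Q_0$. The grid and the table are transferred to $Q$ by an affine map. Let $M$ be least with $\sigma^M<\rho$.

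1. Output $A$. Stop if $\mu(A)=0$ or if $M$ tails have occurred.
2. Find integers $w_c\ge0$ with $w_c\le W\mu(A\cap c)/\mu(A)\le w_c+2$. Output each $A\cap c$.
3. Toss a fair coin. On heads, restrict $A$ to the light cells. On tails, draw $S$ from the table, restrict $A$ to the cells of $S$, and replace $Q$ by $Q(S)$. Return to step 1.

The expected number of iterations is $O(\log(2/\rho))$.

**Lemma 11.** Let $y$ be affine, with $|y|\le1$ on $Q_0$ and $\mu\{y\le0\}\ge1/n$. Put
$$\gamma=n^{-k}(\sigma\rho)^\eta/2W .$$
With probability at least $\gamma$, the search outputs a region of measure at least $\gamma$ on which $y<\rho$. This holds however the integers in step 2 are chosen.

*Proof.* Call a region *safe* if $y<\rho$ on it. Put $V=\{y\le0\}$ and
$$\Psi(A)=\frac{\mu(A\cap V)^k}{\mu(A)^{k-1}}\le\mu(A),\qquad\beta=\tfrac12(12K)^{-k}.$$
Suppose $j$ tails remain and $|y|\le\sigma^{M-j}$ on $Q$. We claim that the largest safe region output from this point on has expected measure at least $\beta^j\Psi(A)/W$.

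We may assume $\Psi(A)>0$. If $j=0$, then $A$ itself is safe. For $j>0$ we use induction on $j$, and for fixed $j$ on $\lfloor\log_4(\mu(A)/\mu(A\cap V))\rfloor$. There are three cases.

*Some heavy cell $c$ lies in $V$.* Then $A\cap c$ is safe and has measure at least $\mu(A)/W$.

*The light cells contain at least half the measure of $A\cap V$.* They contain at most a fraction $2G^r/W\le1/8$ of the measure of $A$. So heads multiplies the density of $V$ in $A$ by at least $4$, and multiplies $\Psi$ by at least $2^{-k}8^{k-1}\ge2$. Since heads has probability $1/2$, the claim follows by induction.

*Neither of these holds.* Transfer $y/\sigma^{M-j}$ to $Q_0$, and round its coefficients toward zero to obtain $f$. Rounding changes values by at most $1/G$, as does moving from a point to the center of its cell. For heavy cells put
$$u_c=\big\lfloor W\mu(A\cap V\cap c)/\mu(A\cap V)\big\rfloor .$$
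Then $\sum u_c\ge W/2-G^r\ge W/4$. Every heavy cell has a point with $y>0$, and every cell with $u_c>0$ has a point with $y\le0$. So $(f,u)$ is a challenge.

If an answer $S$ has positive payoff, then $|y|\le2G^{-2/3}\sigma^{M-j}$ on its cells. Hence $|y|\le\sigma^{M-j+1}$ on $Q(S)$. Moreover, $w_c+2\le3w_c$ on heavy cells, so $\Psi$ is multiplied by at least $3^{-k}$ times the payoff. Lemma 10 and induction on $j$ complete the proof of the claim.

Since $\beta=\exp(-O(\sqrt{\ln G}))$, a large enough $G$ gives $\beta\ge\sigma^\eta$, and thus $\beta^M\ge(\sigma\rho)^\eta$. The largest safe output therefore has expected measure at least $2\gamma$. As this measure is at most $1$, the lemma follows. ∎

We can now replace the exhaustive listing in the greedy algorithm of [BEHW86] by this search.

**Theorem 12.** Given $n$, $\rho$, and $m\ge3$ examples of margin $\rho$, a consistent union of at most $1+\gamma^{-1}\ln m$ half-spaces can be found in expected time $O(\gamma^{-2}m\log m\log(2/\rho))$.

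*Proof.* Let $\mu$ be uniform on the positive examples not yet covered. One of the functions $y_i$ in the definition of margin satisfies the hypothesis of Lemma 11.

Run the search. For each candidate of measure at least $\gamma$, test whether some half-space contains its uncovered positive examples and no negative example. This linear program takes $O(m)$ time [Me84]. It is feasible for every safe candidate, because $y_i\ge\rho$ on the negative examples.

After an expected number of at most $1/\gamma$ runs, we obtain a half-space covering at least a fraction $\gamma$ of the remaining positive examples. Add it to the hypothesis and repeat. ∎

*Proof of Theorem 2.* (a) Unions of $s$ half-spaces have Vapnik-Chervonenkis dimension $O(s\log s)$. By (A4), the algorithm of Theorem 12 is therefore a learning algorithm with sample size
$$m=(\gamma\varepsilon)^{-1}\log^{O(1)}(2/\gamma\varepsilon\delta).$$
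The stated time bound follows with $k_r=4k$, on running the construction with $\eta/4$ in place of $\eta$.

(b) Use tolerance $\tau=c_0\gamma\varepsilon^2$ for a small constant $c_0$, and maintain a union $U$ of accepted candidates. Estimate the probability of a positive example outside $U$, and stop if the estimate is at most $\varepsilon/2$. Otherwise this probability is at least $\varepsilon/4$. Let $\mu$ be the corresponding conditional distribution.

While $\mu(A)\ge\gamma/4$, the queries are accurate enough to carry out step 2. Abandon a run when the estimate of $\mu(A)$ falls below $\gamma/2$. This discards no candidate of measure at least $\gamma$.

Accept the first candidate whose estimated negative mass is at most $\tau$ and whose estimated new positive mass is at least $\gamma\varepsilon/8$. Every safe candidate of $\mu$-measure at least $\gamma$ passes this test. Each accepted candidate adds positive mass at least $\gamma\varepsilon/16$ and negative mass at most $2\tau$.

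At most $16/\gamma\varepsilon$ candidates are accepted. So the final error is at most
$$\varepsilon/2+\tau+32\tau/\gamma\varepsilon\le\varepsilon ,$$
and the expected number of queries is $O(\gamma^{-2}\varepsilon^{-1}\log(2/\rho))$.

For precision $b$, substitute $\rho=2^{-O(b)}$ and decrease $\eta$ by a factor depending on $r$. ∎

## 4. Open Problems

The main question left is whether the dependence on precision can be removed. Our algorithm does not improve on $n^{O(r)}$ for arbitrary real inputs, and its running time is not polynomial in $b$. The loss in Theorem 3 comes from the determinant term in the potential, from fixing the cubes in Lemma 6, and from the number of levels in Lemma 7. Does Corollary 9 hold for all nonnegative real matrices, with a constant depending only on $d$?

The factor $\log^{3/2}r$ comes entirely from Lemma 5, and we do not know whether it is necessary. We have also made no attempt to control the constant factors. They are very large, since the table in Section 3 is obtained by solving a finite game.

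Finally, the greedy algorithm uses only $O(n\log m)$ half-spaces, while ours may use $n^{\tilde O(\sqrt r)}\log m$ at polynomial precision. Can a hypothesis of nearly minimum size be found with an exponent sublinear in $r$?

## Appendix

Besides standard entropy inequalities, the minimax theorem and linear programming in fixed dimension, we use the following results.

**(A1) Cuttings** [CF90], [Ma91]. Say that a function *crosses* a set if its sign is not constant there. For every finitely supported distribution on affine functions on $E^h$ and every $R\ge1$, there is a partition of $E^h$ into at most $C_hR^h$ cells, each crossed with probability at most $1/R$. This is the weighted cutting lemma, with boundary points assigned to relatively open faces.

**(A2) Radial isotropy** [B98]; see also [F02]. Let $v$ be a finitely supported nonzero random vector in $E^d$. Suppose every proper nonzero subspace $U$ contains $v$ with probability less than $\dim U/d$. Then for some invertible $\Gamma$, the vector $u=\Gamma v/|\Gamma v|$ satisfies $\mathbf E\,uu^{\mathsf T}=\mathrm{Id}/d$.

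**(A3) Lieb's inequality**, in the form of [Tr12]. For a fixed symmetric matrix $A$ and a random symmetric matrix $B$,
$$\mathbf E\operatorname{tr}\exp(A+B)\le\operatorname{tr}\exp(A+\ln\mathbf E\,e^B).$$
Also, $\operatorname{tr}\exp$ is monotone in the semidefinite order. The supermartingale in Lemma 5 is an instance of Tropp's method.

**(A4) Sampling** [VC71], [BEHW86]. Let a well-behaved class have Vapnik-Chervonenkis dimension $v$. With any prescribed confidence, a sample whose size depends only on $v$, the accuracy and the confidence approximates the probabilities of all its members simultaneously. If the sample size exceeds
$$\max\Big(\frac4\varepsilon\log_2\frac2\delta,\ \frac{8v}\varepsilon\log_2\frac{8v}\varepsilon\Big),$$
then with probability at least $1-\delta$ every member consistent with a target from the class has error at most $\varepsilon$. The $s$-fold unions of the class have dimension $O(vs\log(vs))$.
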